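\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\title{Exact exponential rates of pointwise convergence for Szász-Mirakyan operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the Szász-Mirakyan operator and let $f$ be any continuous function of at most exponential growth. We prove that $\limsup_n|S_nf(x)-f(x)|^{1/n}=e^{-\rho_f(x)}$ for all $x>0$ outside a set of logarithmic capacity zero, where $\rho_f(x)$ is the Kullback-Leibler distance from $x$ to the set where $f$ is not locally affine. The same law holds for the Bernstein polynomials. If $n$ is replaced by a real parameter, an inverse theorem for the Szász-Mirakyan operator holds at a single point: the convergence at $x>0$ is exponential if and only if $f$ is real analytic at $x$ and all its Voronovskaja coefficients vanish there. The exceptional set is then at most countable, whereas for integer $n$ it can be uncountable. For a compact set inside an initial interval on which $f$ is affine, we give a necessary condition and a sufficient condition for a uniformly better exponent to be possible. They differ by a factor $\log\log n$ for the full sequence of indices, and yield exact criteria along the primes, along the powers of two, and along some set of density one.
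\end{abstract}

\section{Introduction and main results}
\label{sec1}

Denote by $\mathcal C$ the set of continuous functions $f:[0,\infty)\to\mathbb R$ of at most exponential growth. In what follows, $n$ belongs to the set $\mathbb N$ of positive integers, $\lambda$ and $x$ are positive real numbers, and $N_\lambda$ is a Poisson random variable with mean $\lambda$. We are concerned with the Szász-Mirakyan operator
\[
S_\lambda f(x)=e^{-\lambda x}\sum_{k=0}^\infty f\left(\frac k\lambda\right)\frac{(\lambda x)^k}{k!}=\mathbb Ef\left(\frac{N_{\lambda x}}{\lambda}\right),\quad f\in\mathcal C .
\]
Szász \cite{Szasz} worked with a real parameter $\lambda$, while most later authors take $\lambda=n$. The distinction will matter here.

We ask where $S_\lambda f(x)$ converges to $f(x)$ exponentially fast, and with which exponent. The answers involve the Kullback-Leibler divergence
\[
H(t,x)=t\log\frac tx-t+x,\quad t\ge0\qquad(0\log0=0).
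\]
Let $\Sigma_f$ be the closed set of those $t\geq 0$ having no neighbourhood in $[0,\infty)$ on which $f$ is affine, and put
\begin{equation}\label{rho}
\rho_f(x)=\inf\{H(t,x):t\in\Sigma_f\}\qquad(\inf\emptyset=\infty).
\end{equation}

Several upper estimates are known. López-Moreno and Latorre-Palacios \cite{LL} proved that the error is $o(n^{-k})$, for every $k$, at a point where $f$ is flat. Adell and Cárdenas-Morales \cite{AC} showed, with explicit constants, that if $f$ agrees on $(a,b)$ with an affine function $\ell$ and $f-\ell$ is bounded, then
\begin{equation}\label{AC}
S_nf(x)-f(x)=O\left(\frac{e^{-nH(a,x)}+e^{-nH(b,x)}}{\sqrt n}\right),\quad 0<a<x<b .
\end{equation}
They also gave examples in which the rate at an endpoint is only polynomial. Exponential localization for Durrmeyer variants is proved in \cite{AAHR}. For the Bernstein polynomials, Adell, Cárdenas-Morales and López-Moreno \cite{ACL} obtained an analogous exponential bound, and checked that its exponent is attained by the indicator function of a rational point. They noticed that a function antisymmetric about $1/2$ has no error at $1/2$, so that no lower estimate can hold for all $f$ and all $x$.

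The classical converse results need information on a whole interval and do not see exponential rates. Totik \cite{Totik} determined the order of the uniform norm of $S_nf-f$. The parabola method of Bajšanski and Bojanić \cite{BB} shows that $f$ is affine on an interval if the error is $o(1/n)$ at each of its points.

Our first result is a converse of (\ref{AC}) for arbitrary $f\in\mathcal C$. A set is called \emph{polar} if it is contained in a Borel set of logarithmic capacity zero. Such a set has Hausdorff dimension zero.

\begin{theorem}\label{th1} (Integer parameter)
Let $f\in\mathcal C$. For every $x>0$ outside a polar set,
\begin{equation}\label{law}
\limsup_{n\to\infty}|S_nf(x)-f(x)|^{1/n}=e^{-\rho_f(x)} .
\end{equation}
\end{theorem}

Thus, on a maximal interval of affinity, no oscillation of $f$ can improve the exponent in (\ref{AC}) except on a polar set. Moreover, suppose that the convergence is exponential at each point of a set of positive measure, with constants depending on the point. Then $f$ is affine near almost every point of that set, even if the set has empty interior. No subexponential rate has this consequence (Remark \ref{rem9}).

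For a real parameter, one point already carries enough information. If $f\in\mathcal C$ is infinitely differentiable near $x$, we have the Voronovskaja expansion (see, for instance, \cite{Abel})
\begin{equation}\label{vor}
S_\lambda f(x)\sim f(x)+\sum_{k=1}^\infty\frac{V_k(f,x)}{\lambda^k},\qquad V_k(f,x)=\sum_{i=1}^k s(k+i,i)\,x^i\,\frac{f^{(k+i)}(x)}{(k+i)!}.
\end{equation}
Here $s(j,i)$ counts the partitions of a set with $j$ elements into $i$ blocks of size at least two. In particular, $V_1(f,x)=xf''(x)/2$.

\begin{theorem}\label{th2} (Real parameter)
Let $f\in\mathcal C$, and let $\lambda\to\infty$ through real values.
\begin{itemize}
\item[(a)] Fix $x>0$. We have $S_\lambda f(x)-f(x)=O(e^{-c\lambda})$ for some $c>0$ if and only if $f$ is real analytic near $x$ and $V_k(f,x)=0$ for all $k\in\mathbb N$.
\item[(b)] The equality
\[
\limsup_{\lambda\to\infty}|S_\lambda f(x)-f(x)|^{1/\lambda}=e^{-\rho_f(x)}
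\]
holds at every $x>0$ not in $\Sigma_f$, and fails at no more than countably many points of $\Sigma_f$.
\end{itemize}
\end{theorem}

Note that no smoothness is assumed in (a). It follows that, for a real parameter, the convergence is \emph{never} exponential at a positive endpoint of a maximal interval of affinity. Exceptional points in (b) do occur (Remark \ref{rem6}).

For an integer parameter the exceptional set can be much larger, and its size depends on the arithmetic of the indices. Let $A\subseteq\mathbb N$ be infinite and let $E\subset(0,\infty)$ be compact and nonempty. We say that $E$ is \emph{$A$-exceptional} if there are $c>0$ and a non-affine $f\in\mathcal C$, affine on $[0,b]$ for some $b>\max E$, such that
\begin{equation}\label{exc}
|S_nf(x)-f(x)|\le e^{-n(\rho_f(x)+c)},\quad x\in E,
\end{equation}
for all large $n\in A$. We measure the size of $E$ by
\[
m_E(n)=\min\left\{\deg Q:\ Q\text{ is a monic polynomial and }|Q|\le e^{-n}\text{ on }E\right\}\qquad(\min\emptyset=\infty).
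\]
A \emph{chain} is a finite sequence $n_1<n_2<\cdots$ in which each term divides the next. Given $w:A\to[0,\infty]$, let $\sigma_w(n)$ be the supremum of $\sum_jw(n_j)$ over all chains in $A$ with $n_1=n$. We call $w$ \emph{chain summable} on $A$ if $\sigma_w(n)\to0$ as $n\to\infty$ in $A$. Finally, $\varphi$ stands for Euler's function.

\begin{theorem}\label{th3} (Exceptional sets)
Let $A$ and $E$ be as above.
\begin{itemize}
\item[(a)] If $E$ is $A$-exceptional, then $m_E(n)/n$ is chain summable on $A$.
\item[(b)] If $m_E(n)/\varphi(n)$ is chain summable on $A$, then $E$ is $A$-exceptional. In fact, for each $b>\max E$ there is a continuous $f\not\equiv0$, supported in $[b,b+1]$, such that $\max_E|S_nf|^{1/n}\to0$ as $n\to\infty$ in $A$.
\end{itemize}
\end{theorem}

The three theorems are proved in Section \ref{sec2}. Section \ref{sec3} compares several index sets $A$ and shows that Theorem \ref{th1} is sharp in the scale of logarithmic Hausdorff dimension. In Section \ref{sec4}, we extend Theorem \ref{th1} to the Bernstein polynomials and other exponential-type operators.

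We borrow some ideas from other settings. Majorants for sequences $n^{-1}\log|F_n|$, with $F_n$ holomorphic, go back to Walsh \cite{Walsh}. The Bernstein polynomials of locally analytic functions were studied in the complex plane by Kantorovich and Bernstein (see \cite[Chapter 4]{Lorentz}). The passage across an endpoint in Section \ref{sub1} and Lemma \ref{lem4} are elementary counterparts of the Holmgren and elliptic regularity theorems for the analytic wave front set (see \cite[Chapter 8]{Hormander}).

\section{The proofs}
\label{sec2}

The letters $c$ and $C$ denote positive constants that may change from line to line. Chernoff's bound (see \cite{BLM}) gives
\begin{equation}\label{chernoff}
P\left(H(N_{\lambda x}/\lambda,x)\ge\rho\right)\le2e^{-\lambda\rho},\quad 0\le\rho<\infty .
\end{equation}
Hence, if $g\in\mathcal C$ and $g(t)=0$ whenever $H(t,x)<\rho$, then
\begin{equation}\label{loc}
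S_\lambda|g|(x)\le Ce^{-\lambda\rho},\quad\lambda\ge1,
\end{equation}
with $C$ locally bounded in $(x,\rho)$. Indeed, $g$ is bounded on $\{H(\cdot,x)\le2\rho\}$. By the Cauchy-Schwarz inequality, the remaining nodes contribute at most $(2S_\lambda g^2(x))^{1/2}e^{-\lambda\rho}$, and $S_\lambda g^2(x)$ is bounded for $\lambda\ge1$. Since $S_\lambda$ reproduces affine functions, (\ref{loc}) implies that
\begin{equation}\label{upper}
\limsup_{\lambda\to\infty}|S_\lambda f(x)-f(x)|^{1/\lambda}\le e^{-\rho_f(x)},\quad x>0 .
\end{equation}
As in \cite{AC}, we use the change of measure
\begin{equation}\label{tilt}
P(N_{\lambda x}=k)=P(N_{\lambda b}=k)\left(\frac xb\right)^{k-\lambda b}e^{-\lambda H(b,x)},\quad b>0 .
\end{equation}

We also need the following form of the theorems of Brelot-Cartan and Hartogs \cite[Section 3.4]{Ransford}. Let $(u_n)$ be subharmonic functions on an open set in $\mathbb C$, locally uniformly bounded above (the constant $-\infty$ is allowed). Let $u=\limsup u_n$ and let $u^*$ be its upper semicontinuous regularization. Then:
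\begin{itemize}
\item[(P1)] $u^*$ is subharmonic and $\{u<u^*\}$ is polar.
\item[(P2)] If $u^*(z_0)<0$, there is $c>0$ such that $u_n\le-c$ on a fixed neighbourhood of $z_0$ for all large $n$.
\end{itemize}
Countable unions and locally Lipschitz images of polar sets are polar.

The analyticity in Theorem \ref{th2} will come from the next lemma. Square roots are principal unless otherwise stated.

\begin{lemma}\label{lem4}
Let $g$ be real and continuous on $[-\delta,\delta]$, and let $a(t,z)$ be holomorphic and free of zeros for $|t|,|z|<3\delta$. If
\[
\Psi(z)=\int_{-\delta}^\delta g(t)\,a(t,z)\,(z-t)^{-1/2}dt,\quad\Im z>0,
\]
extends holomorphically to a neighbourhood of $0$, then $g$ is real analytic near $0$.
\end{lemma}
\textit{Proof}. Let
\[
G(\zeta)=\frac1{2\pi i}\int_{-\delta}^\delta\frac{g(t)}{t-\zeta}\,dt .
\]
In the upper half-plane, $2\Re G$ is the Poisson integral of $g$. It therefore suffices to continue $G$ holomorphically from that half-plane across $0$.

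Put $z_1=2i\delta$, and let $|z|<2\delta$, $\Im z>0$. The function $t\mapsto a(t,z)(z-t)^{-1/2}$ continues to the disc $|\zeta|<2\delta$ slit along the segment $[z,z_1]$. By Cauchy's formula,
\[
\Psi(z)=-\oint G(\zeta)\,a(\zeta,z)\,(z-\zeta)^{-1/2}d\zeta,
\]
where the continued branch is integrated over the boundary of the slit disc. On the circle, this branch equals $(1-z/\zeta)^{-1/2}$ times a function of $\zeta$ alone. Thus the circle contributes a function holomorphic in $|z|<2\delta$. The two sides of the slit contribute, up to a fixed sign, twice
\[
\Psi_1(z)=\int_{z_1}^zG(\zeta)\,a(\zeta,z)\,(z-\zeta)^{-1/2}d\zeta .
\]
Here and below we integrate along segments. Consequently, for small $\epsilon>0$, $\Psi_1$ extends to a bounded holomorphic function on the convex domain
\[
U=\{z:|z|<2\delta,\ |\Re z|<\epsilon,\ \Im z>-\epsilon\}.
\]
Then $\Psi_2(z)=\int_{z_1}^z\Psi_1(\eta)(z-\eta)^{-1/2}d\eta$ is also holomorphic in $U$. For $\Im z>0$, Fubini's theorem yields
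\[
\Psi_2(z)=\int_{z_1}^zG(\zeta)B(\zeta,z)\,d\zeta,\qquad B(\zeta,z)=\int_0^1\frac{a(\zeta,\zeta+y(z-\zeta))}{\sqrt{y(1-y)}}\,dy,
\]
and therefore
\begin{equation}\label{volterra}
\Psi_2'(z)=\pi a(z,z)G(z)+\int_{z_1}^zG(\zeta)\,\partial_zB(\zeta,z)\,d\zeta .
\end{equation}
This shows that $\Psi_2'$ is bounded on $U\cap\{\Im z\ge\delta\}$, and so on all of $U$ after halving $\epsilon$. Divided by $\pi a(z,z)$, (\ref{volterra}) is a Volterra equation of the second kind for $G$, with bounded holomorphic data. Its Neumann series converges uniformly on $U$, the $j$th term being $O(C^j/j!)$. The sum is holomorphic in $U$ and, by uniqueness on each segment, equals $G$ when $\Im z>0$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
\label{sub1}

We may assume that $f$ is not affine. By (\ref{upper}), we must show that the points where the left side of (\ref{law}) is smaller than the right side form a polar set. Call these points bad.

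\medskip\noindent
\textit{Points in $\Sigma_f$.} The functions $S_nf$ are entire and satisfy $|S_nf(z)|\le Ce^{Cn|z|}$. Hence (P1) and (P2) apply to
\[
u_n=\frac1n\log|S_{n+1}f-S_nf| .
\]
At a bad point we have $u<0$. By (P1), it is enough to prove that $u^*(x_0)\ge0$ for each positive $x_0\in\Sigma_f$.

Suppose that $u^*(x_0)<0$. By (P2), for all large $n$ we have $|S_{n+1}f-S_nf|\le e^{-cn}$ on an interval $[\alpha,\beta]\subset(0,\infty)$ centred at $x_0$. Since $S_nf\to f$ pointwise, summation gives $S_nf-f=O(e^{-cn})$ on $[\alpha,\beta]$.

We now argue as in \cite{BB}. As $f$ is not affine on $[\alpha,\beta]$, we may subtract an affine function and change the sign so that $f(\alpha)=f(\beta)=0<\max_{[\alpha,\beta]}f$. For small $\epsilon>0$, the function $F(t)=f(t)+\epsilon(t-\alpha)(t-\beta)$ attains its maximum over $[\alpha,\beta]$ at an interior point $y$. Applying (\ref{loc}) to the positive part of $F-F(y)$, we get $S_nF(y)-F(y)\le Ce^{-cn}$. This is impossible, because
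\[
S_nF(y)-F(y)=S_nf(y)-f(y)+\frac{\epsilon y}n .
\]

\medskip\noindent
\textit{Points outside $\Sigma_f$.} If $f$ is affine on $(0,b)$, then $0\notin\Sigma_f$ by continuity. Also, $H(a,x)-H(b,x)$ is strictly monotone in $x$ when $a\ne b$. It follows that, up to a countable set, $(0,\infty)\setminus\Sigma_f$ is a countable union of open intervals $J$ of the following kind: $f$ agrees on $J$ with an affine function $\ell$, and $J$ has an endpoint $b\in\Sigma_f$, $b>0$, such that $\rho_f(x)=H(b,x)$ for $x\in J$.

Fix such an interval, let $g=f-\ell$, and consider the entire functions
\[
F_n(\theta)=\mathbb E\left[g\left(\frac{N_{nb}}n\right)e^{\theta(N_{nb}-nb)}\right].
\]
By (\ref{tilt}),
\begin{equation}\label{Fn}
S_ng(x)=e^{-nH(b,x)}F_n\left(\log\frac xb\right).
\end{equation}
Likewise, $|F_n(\theta)|\le e^{nH(b,x)}S_n|g|(x)$ with $x=be^{\Re\theta}$. We now take $u_n=n^{-1}\log|F_n|$. By (\ref{loc}), these functions are locally uniformly bounded above, and
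\begin{equation}\label{maj}
u^*(\theta)\le H(b,be^{\Re\theta}),\quad\theta\in\mathbb C,\qquad\qquad u^*\le0\ \text{ on }\ \Pi=\{\theta:be^{\Re\theta}\in J\}.
\end{equation}
We claim that $u^*=0$ on $\Pi$. By (\ref{Fn}) and (P1), this will show that the bad points in $J$ form a polar set.

If the claim is false, the maximum principle gives $u^*<0$ on all of $\Pi$. The imaginary axis is a boundary line of $\Pi$. Consider the rectangle formed by those $\theta\in\Pi$ with $|\Re\theta|<\delta$ and $|\Im\theta|<\pi/2$, where $\delta$ is small. On its side $|\Re\theta|=\delta$, the function $u^*$ is bounded above by a negative constant. Comparing with a harmonic function that vanishes on the other three sides, we obtain
\[
u^*(\theta)\le-c\,\sinh|\Re\theta|\,\cos(\Im\theta)
\]
in the rectangle. We use this bound on one half of the circle $|\theta|=r$, and the first bound in (\ref{maj}), which is $O(r^2)$, on the other half. The submean inequality gives
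\[
u^*(0)\le-cr+Cr^2<0
\]
for small $r$. By (P2) and (\ref{Fn}), $S_ng(x)\to0$ for all $x$ near $b$. Hence $g=0$ near $b$, contrary to $b\in\Sigma_f$. This proves the claim and the theorem.

\subsection{Proof of Theorem \ref{th2}}
\label{sub2}

Replacing $f(t)$ by $f(xt)$ and $\lambda$ by $\lambda x$, we may take $x=1$. Write $h(t)=H(t,1)$. The next lemma exploits the fact that the nodes $k/\lambda$ form a lattice. Because of this, the Laplace transform of $S_\lambda g(1)$ with respect to $\lambda$ records the behaviour of $g$ near $t$ at the complex point $h(t)+2\pi it$, where the two sides of $1$ are kept apart.

\begin{lemma}\label{lem5}
Let $g\not\equiv0$ be real and continuous, with compact support in $(0,\infty)$. Let $\rho$ be the minimum of $h$ on $\supp g$, and let $t_0$ be the smallest point of $\supp g$ where it is attained. If $S_\lambda g(1)=O(e^{-(\rho+c)\lambda})$ for some $c>0$, then $g$ is real analytic near $t_0$.
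\end{lemma}
\textit{Proof}. Since $S_\lambda g(1)=O(\lambda)$ as $\lambda\to0$, the function
\[
\Phi(s)=\int_0^\infty e^{s\lambda}S_\lambda g(1)\,\frac{d\lambda}\lambda
\]
is holomorphic for $\Re s<\rho+c$. If $\Re s<\rho$, we may integrate term by term. Substituting $\lambda=k/t$ in the $k$th term, we find that
\begin{equation}\label{Phi}
\Phi(s)=\int_0^\infty g(t)\,K\left(\frac{h(t)-s}t\right)\frac{dt}t,\qquad K(w)=\sum_{k=1}^\infty\frac{k^ke^{-k}}{k!}\,e^{-kw},\quad\Re w>0 .
\end{equation}

Here $K(w)=zT'(z)$, where $z=e^{-1-w}$ and $T(z)=\sum_{k\ge1}k^{k-1}z^k/k!$ is the tree function. It is known \cite{Corless} that $T$ is holomorphic in $\mathbb C\setminus[1/e,\infty)$, and that near $1/e$ it is a convergent power series in $\sqrt{1-ez}$, starting with $1-\sqrt{2(1-ez)}$. Therefore $K$ is $2\pi i$-periodic and extends holomorphically across the imaginary axis except at the points of $2\pi i\mathbb Z$. Near the origin,
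\begin{equation}\label{Ksing}
K(w)=w^{-1/2}K_1(w)+K_2(w),
\end{equation}
where $K_1$ and $K_2$ are holomorphic and $K_1(0)=1/\sqrt2$.

Let $\gamma(z)=h(z)+2\pi iz$ for complex $z$ near $t_0$, and put $s_0=\gamma(t_0)$. If $t\in\supp g$, the number $(h(t)-s_0)/t$ has nonnegative real part. It belongs to $2\pi i\mathbb Z$ only if $h(t)=\rho$ and $t_0/t\in\mathbb N$, which forces $t=t_0$. Thus, for any $\delta>0$, the part of the integral in (\ref{Phi}) over $|t-t_0|\ge\delta$ extends holomorphically to a neighbourhood of $s_0$. Since $\Phi$ is holomorphic at $s_0$, the same is true of the remaining part.

In the remaining part, set $s=\gamma(z)$ with $z=t_0+iy$ and $y>0$ small. Then $\Re s=\rho-2\pi y+O(y^2)<\rho$. By periodicity, the argument of $K$ can be replaced by
\[
w=\frac{\gamma(t)-\gamma(z)}t=(z-t)\,d(t,z).
\]
The function $d$ is holomorphic and free of zeros near $(t_0,t_0)$, because $\gamma'(t_0)=\log t_0+2\pi i\ne0$. For small $\delta$, the points $t$ with $|t-t_0|\le\delta$ and $h(t)\ge\rho$ form an interval. Hence $w^{-1/2}=(z-t)^{-1/2}d(t,z)^{-1/2}$ for all these $t$ and all small $y$, with a single holomorphic branch of $d^{-1/2}$.

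The term $K_2$ in (\ref{Ksing}) contributes a function holomorphic at $z=t_0$. We conclude that
\[
\int_{t_0-\delta}^{t_0+\delta}g(t)\,a(t,z)\,(z-t)^{-1/2}dt,\qquad a(t,z)=\frac{K_1(w)}{t}\,d(t,z)^{-1/2},
\]
agrees with a function holomorphic at $t_0$ on a short vertical segment above $t_0$, and hence on a small upper half-disc. If $\delta$ is small enough, Lemma \ref{lem4} applies after a translation.
\hfill$\Box$

\medskip\noindent
\textit{Part (a).} By (\ref{loc}), we may assume that $f(1)=0$ and that $f$ has compact support in $(0,\infty)$. Suppose that $S_\lambda f(1)=O(e^{-c\lambda})$. Either $f$ vanishes near $1$, or Lemma \ref{lem5} applies with $\rho=0$ and $t_0=1$. In both cases $f$ is analytic near $1$, and (\ref{vor}) shows that every $V_k(f,1)$ is zero.

Conversely, let $f$ be analytic near $1$, with Taylor coefficients $a_j$, and let every $V_k(f,1)$ be zero. As $f$ is bounded, there are $C$ and $R$ such that $|a_j|\le C(R/2)^j$ and
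\[
\Big|f(t)-\sum_{j<2m}a_j(t-1)^j\Big|\le CR^{2m}(t-1)^{2m},\quad t\ge0,\ m\in\mathbb N .
\]
(Treat $R|t-1|\le1$ and $R|t-1|>1$ separately.) The central moments satisfy
\[
\mu_j(\lambda):=\mathbb E\left(\frac{N_\lambda}\lambda-1\right)^j=\sum_{i\le j/2}s(j,i)\lambda^{i-j}\le\left(\frac{e^2j}\lambda\right)^{j/2},\quad2\le j\le\lambda .
\]
Indeed, all of them are nonnegative, so that $\mu_j(\lambda)\le j!\,(\lambda\theta)^{-j}\exp(\lambda(e^\theta-1-\theta))$ for $\theta>0$, and we can take $\theta=\sqrt{j/\lambda}$.

For $k<m$, the coefficient of $\lambda^{-k}$ in $\sum_{2\le j<2m}a_j\mu_j(\lambda)$ is $V_k(f,1)=0$. For $k\ge m$, we have $\lambda^{-k}\le2^{-m}(\lambda/2)^{-k}$, and only such powers occur in $\mu_{2m}(\lambda)$. Therefore,
\[
|S_\lambda f(1)|\le C2^{-m}\sum_{j=2}^{2m}R^j\mu_j(\lambda/2).
\]
If $m=\lfloor\epsilon\lambda\rfloor$ and $\epsilon$ is small, the $j$th summand is at most $2^{-j}$. Hence $S_\lambda f(1)=O(2^{-\epsilon\lambda})$.

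\medskip\noindent
\textit{Part (b).} Let $f$ be non-affine, with $f=\ell$ near $1$ and $\ell$ affine. Put $g=f-\ell$. The minimum of $h$ on $\supp g$ is $\rho=\rho_f(1)>0$. If the equality in (b) fails, then $S_\lambda g(1)=O(e^{-(\rho+c)\lambda})$ by (\ref{upper}). If $0\in\supp g$, then $0$ is not isolated in $\supp g$, and so $\rho<h(0)$. Thus (\ref{loc}) allows us to cut $g$ off near $0$ and $\infty$, at the price of a smaller $c$. By Lemma \ref{lem5}, $g$ is analytic near $t_0$. But $g$ vanishes on the side of $t_0$ where $h<\rho$. It therefore vanishes near $t_0$, which contradicts $t_0\in\supp g$.

Finally, suppose that the equality fails at $x\in\Sigma_f$. By (a), $f$ is analytic and not affine near $x$. Hence $f''\ne0$ on a punctured neighbourhood of $x$, where the equality holds by (\ref{vor}). So each point of failure is isolated from the others, and there are at most countably many.

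\begin{remark}\label{rem6}\upshape
The conditions in Theorem \ref{th2}(a) do not force $f$ to be affine near $x$. Take $x=1$, and let $t(v)=1+v+\cdots$ be the analytic solution of $h(t)=v^2/2$. For $f$ analytic near $1$, write
\[
\phi(v)=f(t(v))\,t(v)^{-1/2}\,t'(v)=\sum_k\phi_kv^k .
\]
Stirling's series reads $P(N_k=k)\sim(2\pi k)^{-1/2}\sum_i\gamma_ik^{-i}$, with $\gamma_0=1$ and $|\gamma_i|\le C^ii!$. Insert it in (\ref{tilt}), with $b=k/\lambda$, and cut $f$ off smoothly outside a neighbourhood of $1$. Since the $j$th derivative of $e^{-\lambda h}$ is $O(\lambda^{j/2})$ there, the Euler-Maclaurin formula replaces sums by integrals to all orders. Laplace's method then gives
\[
V_k(f,1)=\sum_{i=0}^k\gamma_i\,(2k-2i-1)!!\;[v^{2k-2i}]\left(\phi\,t^{-i}\right),
\]
where $[v^j]$ extracts the coefficient of $v^j$. Hence all these numbers vanish if the even part of $\phi$ equals
\[
W\phi=-\sum_{k\ge1}v^{2k}\sum_{i=1}^k\gamma_i\,\frac{(2k-2i-1)!!}{(2k-1)!!}\;[v^{2k-2i}]\left(\phi\,t^{-i}\right).
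\]
The quotient of double factorials is at most $1/i!$. In the Banach algebra with norm $\sum_k|\phi_k|r^k$, we thus have $\|W\|\le\sum_{i\ge1}(Cr^2\|1/t\|)^i<1$ for small $r$. So the equation $\phi=\psi+W\phi$ can be solved for every odd polynomial $\psi$. This produces an infinite-dimensional space of germs $f$, whereas the affine germs have dimension two.
\end{remark}

\subsection{Proof of Theorem \ref{th3}}
\label{sub3}

Let $p=\min E$ and $q=\max E$. A chain starting at $n$ satisfies $n_j\ge2^{j-1}n$, so every negative power of $n$ is chain summable.

\medskip\noindent
\textit{Part (a).} Let $f$ satisfy (\ref{exc}). We subtract an affine function, cut off near $\infty$ by (\ref{loc}), and normalize. We may then assume that $|f|\le1$, that $\supp f$ is compact with minimum $b>q$, and that $|S_nf(x)|\le e^{-n(H(b,x)+c)}$ on $E$ for large $n\in A$. Put $\psi=-\log|f|\in[0,\infty]$, fix $r_0\in(0,p)$, and define
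\[
\tau_n=\min\left\{H(t,r_0)+\frac{\psi(t)}n:\ nt\in\mathbb N\right\}.
\]
Let the minimum be attained at $t_n$, and write $\psi_n=\psi(t_n)$. Clearly $\tau_n\ge H(b,r_0)$. By continuity, $\psi$ is bounded on some intervals arbitrarily close to $b$. Hence $\tau_n\to H(b,r_0)$, which implies that $t_n\to b$ and $\psi_n=o(n)$.

If $n'>n$ is a multiple of $n$, then $t_n$ is admissible in the definition of $\tau_{n'}$, and so $\tau_{n'}\le\tau_n-\psi_n/(2n)$. Telescoping, we see that every chain starting at a large $n$ satisfies
\begin{equation}\label{tele}
\sum_j\frac{\psi_{n_j}}{n_j}\le2\left(\tau_n-H(b,r_0)\right).
\end{equation}
It thus suffices to prove that $m_E(n)\le C(\psi_n+\log n)$ for large $n\in A$.

Divide the polynomial $e^{nz}S_nf(z)$ by its term of degree $nt_n$. The result is a Laurent polynomial $G_n$ with constant term $1$ and $O(n)$ terms. By (\ref{tilt}) and Stirling's formula, the term coming from the node $t$ has modulus at most
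\[
C\exp\left(\psi_n-\psi(t)-n\left(H(t,r)-H(t_n,r)\right)\right),\quad|z|=r .
\]
Let $r_0\le r\le b$. If $t\ge t_n$, the exponent is at most $\psi_n$. If $t<t_n$, the exponent decreases with $r$ and is nonpositive at $r_0$. Therefore,
\[
|G_n(z)|\le e^{M_n},\quad r_0\le|z|\le b,\qquad M_n=\psi_n+\log(Cn)=o(n).
\]
Moreover, $|G_n|\le e^{-cn+o(n)}$ on $E$ for $n\in A$, and $|G_n(z_0)|\ge1$ for some $z_0$ with $|z_0|=p$.

Let $\Gamma$ be the Green function of the annulus $r_0<|z|<b$. Fix a closed subannulus $B$ containing $\{p\le|z|\le q\}$ in its interior. On $B\times B$ we have $1/C\le\Gamma(z,\zeta)\le C-\log|z-\zeta|$. If $z_1,\dots,z_m$ are the zeros of $G_n$ in $B$, with multiplicities, then
\[
M_n-\log|G_n(z)|=U(z)+\sum_{j=1}^m\Gamma(z,z_j),
\]
where $U$ is harmonic in the interior of $B$, and nonnegative by the minimum principle. Evaluating at $z_0$, we get $m\le CM_n$ and $U(z_0)\le M_n$. By Harnack's inequality, $U\le CM_n$ on $E$. Consequently, for large $n\in A$,
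\[
\prod_{j=1}^m|x-z_j|\le e^{CM_n}|G_n(x)|\le e^{-cn/2},\quad x\in E .
\]
Raising this polynomial to the power $\lceil2/c\rceil$ gives $m_E(n)\le CM_n$, as required.

\medskip\noindent
\textit{Part (b).} We start with an observation.
\begin{itemize}
\item[(O)] If $w$ is chain summable on $A$, so is $\kappa_nw(n)$ for some positive integers $\kappa_n\to\infty$.
\end{itemize}
To see this, choose $\nu_1<\nu_2<\cdots$ with $\sigma_w(n)\le2^{-j}$ for $n\ge\nu_j$, and let $\kappa_n=1+\#\{j:\nu_j\le n\}$. The new sum along a chain starting at $n$ is at most $\sigma_w(n)+\sum_j\min(\sigma_w(n),2^{-j})$, which tends to $0$.

Since $\varphi(n)\ge cn^{3/4}$, we can apply (O) to $w(n)=(m_E(n)+2\sqrt n)/\varphi(n)$. Put
\[
m_n=\kappa_nm_E(n),\qquad\Lambda_n=\lceil n\kappa_nw(n)\rceil\ge\max(m_n,2\sqrt n).
\]
There is a monic polynomial $Q_n$ of degree $m_n$ with $|Q_n|\le e^{-n\kappa_n}$ on $E$. We may assume that its zeros lie in $[p,q]$, since projecting them onto this interval does not increase $|Q_n|$ on $E$. By inclusion-exclusion, any $\Lambda_n$ consecutive integers include at least $\Lambda_n\varphi(n)/n-2\sqrt n\ge m_n$ integers coprime to $n$.

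Write $q/b=e^{-4\eta}$. Let $v(n)=D\Lambda_n/n$, where $D\ge2$ depends only on $\eta$ and will be fixed below. Then $v$ is chain summable. After removing an initial segment of $A$, we have $\sigma_v<1/2$ on $A$ and $\sum_{n\in A}e^{-\Lambda_n}\le1$. Set
\[
\beta_n=b+\sigma_v(n),\qquad\alpha_n=\beta_n-v(n)\ge b .
\]
Then $\beta_n\to b$, and $\beta_{n'}\le\alpha_n$ whenever $n'>n$ is a multiple of $n$ in $A$.

Take a continuous $f_0\not\equiv0$, supported in $(b+1/2,b+1)$, with $|f_0|\le1$. We construct continuous functions $f_n$, for $n\in A$ in increasing order, with the following properties.
\begin{itemize}
\item[(i)] $\supp f_n\subset(\alpha_n,\beta_n)$ and $|f_n|\le e^{-\Lambda_n}$.
\item[(ii)] If $n'\in A\setminus\{n\}$, $k\in\mathbb N$ and $f_n(k/n')\ne0$, then $n'>n$ and $k/n'>\beta_{n'}$.
\item[(iii)] $Q_n$ divides the polynomial $e^{nz}S_n\big(f_0+\sum_{d\in A,\,d\le n}f_d\big)(z)$.
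\end{itemize}
At stage $n$, let $g=f_0+\sum_{d\in A,\,d<n}f_d$. Then $|g|\le2$, and $g(k/n)=0$ for $k\le n\beta_n$. Write $m=m_n$, and choose integers $k_1<\dots<k_m$ coprime to $n$ in $(n\alpha_n,n\alpha_n+\Lambda_n]$. We look for real numbers $y_1,\dots,y_m$ such that $Q_n$ divides
\begin{equation}\label{poly}
\sum_{j=1}^my_j\frac{(nz)^{k_j}}{k_j!}+\sum_{k>n\beta_n}g\left(\frac kn\right)\frac{(nz)^k}{k!}.
\end{equation}
This is a square linear system. Given a solution and an index $j$, apply to (\ref{poly}) the $m-1$ operators
\[
z\frac d{dz}-k_i=z^{k_i+1}\frac d{dz}\,z^{-k_i},\quad i\ne j .
\]
By Rolle's theorem, each of them lowers the number of zeros in $[p,q]$, counted with multiplicity, by at most one. So the resulting polynomial has a zero $\xi\in[p,q]$, that is,
\[
y_j\frac{(n\xi)^{k_j}}{k_j!}=-\sum_{k>n\beta_n}g\left(\frac kn\right)\frac{(n\xi)^k}{k!}\prod_{i\ne j}\frac{k-k_i}{k_j-k_i}.
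\]
With $g=0$, this shows that the homogeneous system has only the trivial solution. Hence our system is solvable. To estimate its solution, note that
\[
\prod_{i\ne j}|k_j-k_i|\ge(j-1)!\,(m-j)!\ge2^{1-m}(m-1)!,
\]
that $k_j\ge nb$, and that $k-k_1>(D-1)\Lambda_n$ for $k>n\beta_n$. We obtain
\begin{align*}
|y_j|&\le2\sum_{k>n\beta_n}\frac{(2(k-k_1))^{m-1}}{(m-1)!}\,e^{-4\eta(k-k_j)}\\
&\le2\eta^{1-m}e^{4\eta\Lambda_n}\sum_{k>n\beta_n}e^{-2\eta(k-k_1)}\le\left(Ce^{-2\eta D}\right)^{\Lambda_n},
\end{align*}
where $C$ depends only on $\eta$. We fix $D$ so that $Ce^{-2\eta D}\le1/e$.

Let $f_n$ be a sum of tent functions of heights $y_j$, centred at the points $k_j/n$, whose supports lie in $(\alpha_n,\beta_n)$ and have length less than $1/n$. Then (i) and (iii) hold. Property (ii) holds if $n'$ is a multiple of $n$, because then $\beta_{n'}\le\alpha_n$. It also holds for all large $n'$, because $\beta_{n'}\to b$. For the finitely many remaining $n'$, none of the irreducible fractions $k_j/n$ has the form $k/n'$, and we achieve (ii) by narrowing the tents.

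The function $f=f_0+\sum_{n\in A}f_n$ is continuous, supported in $[b,b+1]$, bounded by $2$, and equal to $f_0$ on $(b+1/2,b+1)$. By (ii) and (iii), $e^{nz}S_nf(z)/Q_n(z)$ is a polynomial for each $n\in A$. On the circle $|z|=q+1$ we have $|Q_n|\ge1$, so this polynomial is bounded there by $2e^{n(q+1)}$. The maximum principle gives
\[
|S_nf(x)|\le2e^{n(q+1-\kappa_n)},\quad x\in E,\ n\in A .
\]
Since $\kappa_n\to\infty$, $f=0$ on $E$, and $\rho_f$ is bounded on $E$, both assertions in (b) follow.

\section{Comparative discussion of index sets}
\label{sec3}

The two conditions in Theorem \ref{th3} coincide whenever $n/\varphi(n)$ is bounded on $A$. We now make them explicit in four cases.

\begin{corollary}\label{cor7}
Let $E\subset(0,\infty)$ be compact and nonempty.
\begin{itemize}
\item[(a)] If $A$ is the set of primes, $E$ is $A$-exceptional if and only if $E$ is polar.
\item[(b)] $E$ is $A$-exceptional for some set $A$ of natural density one if and only if
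\[
\sum_{n\ge2}\frac{m_E(n)}{n^2\log n}<\infty .
\]
\item[(c)] If $A$ is the set of powers of two, $E$ is $A$-exceptional if and only if $\sum_nm_E(n)/n^2<\infty$.
\item[(d)] For $E$ to be $\mathbb N$-exceptional, it is necessary that $\sum_nm_E(n)/n^2<\infty$, and sufficient that
\[
\sum_{n\ge3}\frac{m_E(n)\log\log n}{n^2}<\infty .
\]
\end{itemize}
\end{corollary}
\textit{Proof}. Let $\varepsilon(n)=m_E(n)/n$. Taking powers of a polynomial, we see that
\begin{equation}\label{mono}
\varepsilon(n')\le2\varepsilon(n),\quad n'\ge n .
\end{equation}
The capacity of $E$ is both the limit and the infimum of the $m$th roots of the least norms on $E$ of monic polynomials of degree $m$ \cite[Section 5.5]{Ransford}. Hence $E$ is polar if and only if $\varepsilon(n)\to0$. A chain of primes has only one term, so (a) follows from Theorem \ref{th3} and (\ref{mono}).

By (\ref{mono}), the series in (c) converges if and only if $\sum_j\varepsilon(2^j)$ does. This gives (c) and the necessity in (d). For the sufficiency in (d), note that a chain meets each block $[2^j,2^{j+1})$ at most once, and that $n/\varphi(n)=O(\log\log n)$. This estimate, and the two facts on arithmetic functions used next, can be found in \cite[Chapter 2]{MV}.

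Suppose that the series in (b) converges. Let $A_0$ consist of the $n\ge3$ with at most $2\log\log n$ prime factors, counted with multiplicity. By the Hardy-Ramanujan theorem, $A_0$ has density one. The $j$th term of a chain in $A_0$ has at least $j$ prime factors, so it is at least $\nu_j=\lceil\exp(e^{j/2})\rceil$. The sum of $1/(n\log n)$ over $(\nu_{j-1},\nu_j]$ tends to $1/2$, and hence (\ref{mono}) gives $\sum_j\varepsilon(\nu_j)<\infty$. On $A_0$ we thus have
\[
\sigma_\varepsilon(n)\le2\sum_j\min\left(\varepsilon(n),\varepsilon(\nu_j)\right)\longrightarrow0 .
\]
Take $\kappa_n$ from (O) for $w=\varepsilon$. Since $n/\varphi(n)$ has bounded mean, the set $A=\{n\in A_0:n/\varphi(n)\le\kappa_n\}$ has density one. Theorem \ref{th3}(b) applies to it.

Conversely, let $E$ be $A$-exceptional, where $A$ has density one. By Theorem \ref{th3}(a), we may assume that $1\notin A$ and $\sigma_\varepsilon\le1$ on $A$. For $0<y\le1$, no element of
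\[
A_y=\{n\in A:\sigma_\varepsilon(n)-\varepsilon(n)<y\le\sigma_\varepsilon(n)\}
\]
divides another. Erd\H{o}s \cite{Erdos} proved that the sum of $1/(n\log n)$ over any such set is bounded by an absolute constant. Integrating in $y$, we get $\sum_{n\in A}\varepsilon(n)/(n\log n)<\infty$. As $A$ contains at least half of each large dyadic block, (\ref{mono}) shows that the full series converges.
\hfill$\Box$

\medskip
We have not been able to close the gap in (d). Note also that Corollary \ref{cor7} concerns sets inside an initial interval of affinity, and does not describe exceptional subsets of $\Sigma_f$. Nevertheless, it determines the largest possible logarithmic dimension of the exceptional set in Theorem \ref{th1}.

To see this, let $\mathcal H_s$ be the Hausdorff measure with gauge $(\log(1/r))^{-s}$. Polar sets are $\mathcal H_s$-null for all $s>1$ (see \cite{Carleson}). On the other hand, let $E\subset(0,\infty)$ be a Cantor set whose $j$th generation, $j\ge0$, consists of $2^j$ intervals of length
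\[
l_j=\exp\left(-(j+1)^22^j\right).
\]
A monic polynomial of degree $2^j$ with one zero in each of these intervals is bounded by $l_j$ on $E$. Hence $m_E(n)=O(n/\log^2n)$, and by (d) there is $f\in\mathcal C$ for which (\ref{law}) fails at every point of $E$. An interval of length $r\in[l_{j+1},l_j)$ meets at most two intervals of generation $j$, so it has mass at most $2^{1-j}$ for the natural measure on $E$. By the mass distribution principle, $\mathcal H_s(E)>0$ for all $0<s<1$. Thus the critical exponent $s=1$ cannot be lowered. In contrast, for this same $f$ and a real parameter, Theorem \ref{th2}(b) gives the exponent $\rho_f(x)$ at every point of $E$.

\section{The exponential-type operators}
\label{sec4}

Let $\mu$ be a nondegenerate probability measure on $\mathbb R$ such that $M(\theta)=\int e^{\theta t}\mu(dt)$ is finite exactly on an open interval $\Theta$. The function $M'/M$ is an analytic diffeomorphism from $\Theta$ onto the interior $I$ of the convex hull of $\supp\mu$ (see \cite{BN}). Denote its inverse by $\theta(x)$. For $x\in I$, let $X_{n,x}$ be the mean of $n$ independent random variables with law $e^{\theta(x)t}\mu(dt)/M(\theta(x))$, and define
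\[
L_nf(x)=\mathbb Ef(X_{n,x}),\qquad H(t,x)=\sup_{\eta\in\Theta}\left\{(\eta-\theta(x))t-\log\frac{M(\eta)}{M(\theta(x))}\right\}.
\]
These are exponential operators in the sense of Ismail and May \cite{IM}. The Bernoulli, geometric, exponential and normal laws give the Bernstein, Baskakov, Post-Widder and Gauss-Weierstrass operators, respectively. For $f$ defined on $\overline I$, we take $\Sigma_f$ relative to $\overline I$, and define $\rho_f$ by (\ref{rho}) with the present $H$.

\begin{theorem}\label{th8}
Let $f:\overline I\to\mathbb R$ be continuous and of at most polynomial growth. For every $x\in I$ outside a polar set,
\[
\limsup_{n\to\infty}|L_nf(x)-f(x)|^{1/n}=e^{-\rho_f(x)} .
\]
\end{theorem}
\textit{Proof}. We check the facts used in Section \ref{sub1}. Chernoff's bound (\ref{chernoff}) holds for $X_{n,x}$, the sublevel sets of $H(\cdot,x)$ are compact, and each moment of $X_{n,x}$ is bounded in $n$, locally uniformly in $x$. Also, $L_n$ reproduces affine functions. This gives the analogues of (\ref{loc}) and (\ref{upper}), and the convergence $L_nf\to f$ on $I$.

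For points in $\Sigma_f$, we work in the variable $\theta=\theta(x)$. If $\mu_n$ is the law of the mean of $n$ independent variables with law $\mu$, then
\[
L_nf(x)=M(\theta)^{-n}\int f(t)e^{n\theta t}\mu_n(dt).
\]
The right side is holomorphic and locally $O(C^n)$ on $\{\Re\theta\in\Theta,\ M(\theta)\ne0\}$, so (P1) and (P2) apply. The parabola argument is unchanged, because $X_{n,y}$ has variance $\operatorname{Var}(X_{1,y})/n>0$.

For points outside $\Sigma_f$, continuity again shows that the relevant endpoints $b$ lie in $I$. For $a,b\in I$, the difference $H(a,x)-H(b,x)$ equals $(b-a)\theta(x)$ plus a constant. Identity (\ref{Fn}) becomes
\[
L_ng(x)=e^{-nH(b,x)}F_n\left(\theta(x)-\theta(b)\right),\qquad F_n(\zeta)=\mathbb E\left[g(X_{n,b})e^{n\zeta(X_{n,b}-b)}\right],
\]
where $F_n$ is holomorphic for $\theta(b)+\Re\zeta\in\Theta$. Finally, $H(b,x)=O((\theta(x)-\theta(b))^2)$ as $x\to b$. The second half of Section \ref{sub1} now applies without change.
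\hfill$\Box$

\medskip
For the Bernstein polynomials, Theorem \ref{th8} covers every $f\in C[0,1]$, with
\[
H(t,x)=t\log\frac tx+(1-t)\log\frac{1-t}{1-x}.
\]
Thus the cancellation observed in \cite{ACL} can improve the exponent only on a polar set. Theorem \ref{th2} has no extension of this generality. For the Gauss-Weierstrass operator, every bounded continuous function that is odd about $x$ has zero error at $x$, for all values of the parameter.

\begin{remark}\label{rem9}\upshape
Exponential decay is the exact threshold for local affinity almost everywhere. Given positive numbers $\epsilon_n\to0$, let $(r_j)$ enumerate the positive rationals. Choose $0<c_j\le2^{-j}/(1+r_j)$ so small that $c_je^{-n/(2j^3)}\le2^{-j}e^{-n\epsilon_n}$ for all $n$. The function
\[
f(t)=\sum_jc_j|t-r_j|
\]
belongs to $\mathcal C$ and is strictly convex. With $H$ as in Section \ref{sec1}, (\ref{chernoff}) and the Cauchy-Schwarz inequality give
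\[
0\le S_nf(x)-f(x)\le2\sqrt{2x}\sum_jc_je^{-nH(r_j,x)/2}.
\]
By the Borel-Cantelli lemma, almost every $x>0$ is irrational and satisfies $H(r_j,x)\ge j^{-3}$ for all large $j$. At each such point $S_nf(x)-f(x)=O(e^{-n\epsilon_n})$, although $f$ is affine on no interval.
\end{remark}

\end{document}
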